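\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\title{The growth of the AB-algorithm and its distance to breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AB-algorithm of Lin and Chiang computes the stable subspace of a pencil $A-\lambda B$, and it breaks down when an eigenvalue is a nontrivial root of unity. We ask whether the size of its iterates reveals how close the pencil is to this failure. Let $B-A$ be nonsingular, and let $M\ge1$ bound the first $N\ge 2$ normalized iterates in exact arithmetic. We prove that the normalized resolvent is at most $cM^3$ at all roots of unity of order at most $N$. The constant $c$ does not depend on $N$, the dimension, or the induced norm, and the exponent $3$ is optimal for every finite $N\ge5$. If $N\ge10M$, the bound holds on the whole unit circle, so the algorithm never breaks down and converges at an explicit rate. If $M$ bounds all iterates and all eigenvalues lie in the open unit disk, as for the matrix square root, the optimal exponent is $2$ up to logarithms. The proofs use the reciprocity law for cotangent sums and lower bounds for Dirichlet $L$-functions.
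\end{abstract}

\section{Introduction}

We begin with notation. The symbol $\|\cdot\|$ stands for the matrix norm induced by an arbitrary norm on $\mathbb C^n$, and $\rho(\cdot)$ for the spectral radius. The letter $c$ denotes positive absolute constants, which may change from line to line. We write $e(x)=e^{2\pi ix}$ and denote the M\"obius function by $\mu$. The set of rationals with denominator at most $N$ is $\mathcal F_N$, and $\mathcal F_\infty=\mathbb Q$. All computations are in exact arithmetic.

Let $A-\lambda B$ be an $n\times n$ pencil with $B-A$ nonsingular. To find its stable deflating subspace, Lin and Chiang \cite{LC} start from $(A_1,B_1)=(A,B)$ and form
\begin{equation}\label{AB}
A_k=A_1(A_1+B_{k-1})^{-1}A_{k-1},\qquad
B_k=B_{k-1}(A_1+B_{k-1})^{-1}B_1 .
\end{equation}
This is the AB-algorithm. It satisfies $B_k-A_k=B-A$, so its $k$th iterate is described by the single matrix
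\[
C_k=(B-A)^{-1}(A_k+B_k).
\]
Two conditions govern the analysis in \cite{LC} and in its sequel \cite{LC2}. The iterates exist if no eigenvalue is a nontrivial root of unity, and they annihilate the stable subspace in the limit if they are uniformly bounded. Both conditions have a quantitative form. Put
\[
F(\theta)=(B-e(\theta)A)^{-1}(B+e(\theta)A),
\]
and, for $2\le N\le\infty$,
\[
M_N=\max\Big\{1,\ \sup_{k\le N}\|C_k\|\Big\},\qquad
K_N=\sup_{\theta\in\mathcal F_N}\|F(\theta)\|.
\]
The growth factor $M_N$ can be observed while the algorithm runs. The number $K_N$ is essentially the reciprocal of the distance to a pencil that breaks down within $N$ steps (Corollary~\ref{cor:dist}). In the same way, $K_\infty$ measures the distance to the ill-posed problems of \cite{BDG}, those with an eigenvalue on the unit circle.

The matrix $C_k$ is the average of $F$ over the points $a/k$, and so $M_N\le K_N$. Our question is the converse. Can the averages cancel so well that the iterates stay small while the pencil is arbitrarily close to breakdown? We show that they cannot:
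\begin{equation}\label{main}
M_N\le K_N\le c\,M_N^3 .
\end{equation}
The exponent $3$ is optimal for every finite $N\ge5$. Moreover, as soon as $N\ge10M_N$, we have $K_\infty\le cM_N^3$. Finitely many iterates therefore control the entire run.

For $B=I$ and $A=T$ we have $C_k=2(I-T^k)^{-1}-I$, and the last assertion can be stated without the algorithm. For $M\ge1$,
\[
\max_{k\le\lceil 30M\rceil}\|(I-T^k)^{-1}\|\le M
\quad\Longrightarrow\quad
\max_{|z|=1}\|(I-zT)^{-1}\|\le cM^3 .
\]
If $\rho(T)<1$ and the hypothesis holds for all $k$, we improve the bound to $cM^2\log^3(2M)$ and show that $\|T^j\|\le cM^2\log(2M)$ for all $j$. The exponent $2$ is optimal in both estimates. This case covers the square root iteration of \cite{LC}.

The $C_k$ are Pad\'e-type approximants to the sign of $C_1$; see \cite{KL}. The analyses of sign and repeated squaring iterations in \cite{Mal,BDG,BGKS} assume a resolvent bound and deduce properties of the iterates. Those methods form only a lacunary subsequence, for which the converse is false (Remark~\ref{rem:acc}). The Kreiss matrix theorem bounds the powers of $T$ by its resolvent, but loses a factor proportional to $n$ \cite{Sp}.

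The closest result known to us is the discrete version, due to Borichev, Gomilko and Tomilov \cite[Theorem 5.6]{BGT}, of a criterion of Kato \cite{Kato}. It concerns a power bounded $T$ with no unimodular spectrum other than $1$. If $(\zeta I-T^k)^{-1}$ is uniformly bounded for one unimodular $\zeta\ne1$, then $T$ satisfies Ritt's resolvent condition. Badea \cite[Remark 3.7]{Badea} notes that the Ritt constant is not controlled there. We treat the excluded point $\zeta=1$. In \eqref{main} the powers of $T$ are not assumed bounded, finitely many $k$ suffice, and the bound depends on $M_N$ alone. We have not found an earlier dimension-free estimate of this kind.

The number-theoretic tools are classical, and we identify their sources as they are used. Section~2 turns the iterates into cotangents and records the identities we need. Section~3 proves \eqref{main} and its optimality. Section~4 gives the quadratic estimates and applies them to the square root, and Section~5 lists what remains open.

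\section{The AB-Algorithm and Its Cotangent Identities}

Let $Z=C_1$. The eigenvalues $\lambda$ of the pencil correspond to the eigenvalues $z=(1+\lambda)/(1-\lambda)$ of $Z$. Let $g$ be a rational function of $\lambda$ with no pole at an eigenvalue. We rewrite $g$ as a rational function of $z$ and denote its value at $Z$ by $[g]$. The map $g\mapsto[g]$ respects sums and products, and we abbreviate $\|[g]\|$ to $\|g\|$. With $\lambda=e(x)$, put
\[
u_k=\cot\pi kx,\qquad f_\theta=\cot\pi(x+\theta).
\]
These are rational functions of $\lambda$; for instance, $iu_k=(1+\lambda^k)/(1-\lambda^k)$. The following lemma restates facts from \cite[Section 2]{LC} in this notation.

\begin{Lemma}\label{lem:basic}
Let $2\le N\le\infty$. The first $N$ iterates of \eqref{AB} exist if and only if no root of unity of order at most $N$ is an eigenvalue. In that case, for $k\le N$ and $\theta\in\mathcal F_N$,
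\begin{equation}\label{avg}
C_k=i[u_k],\qquad F(\theta)=i[f_\theta],\qquad C_k=\frac1k\sum_{a=0}^{k-1}F(a/k).
\end{equation}
In particular, $M_N\le K_N$.
\end{Lemma}

\begin{proof}
Multiplying $A$ and $B$ on the left by a nonsingular matrix changes neither $C_k$ nor $F$. We may thus assume that $B-A=I$, so that $A=(Z-I)/2$ and $B=(Z+I)/2$ commute. The formulas
\[
A_k=A^k(B^k-A^k)^{-1},\qquad B_k=B^k(B^k-A^k)^{-1}
\]
hold for $k=1$. If they hold for $k-1$, then
\[
A_1+B_{k-1}=(B^k-A^k)(B^{k-1}-A^{k-1})^{-1}.
\]
Hence step $k$ exists exactly when $B^k-A^k=\prod_{\omega^k=1}(B-\omega A)$ is nonsingular, and then the formulas hold for $k$. This gives \eqref{avg}, whose last part is the identity $ku_k=\sum_a f_{a/k}$. Finally, $K_N\ge1$ because $F(0)F(1/2)=I$.
\end{proof}

For a fraction $\theta=p/q$ in lowest terms, define
\begin{align*}
\Phi(\theta)&=\frac1q\sum_{a=1}^{q-1}\cot\frac{\pi a}{q}\;f_{a\theta},\\
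\Psi(\theta)&=\frac1{q^2}\sum_{a=1}^{q-1}\csc^2\frac{\pi a}{q}\;f_{a\theta}+\frac{f_0}{3q^2}.
\end{align*}
Both are $1$-periodic in $\theta$. The partial fraction expansions of $\cot$ and $\csc^2$ show that
\begin{equation}\label{series}
\pi\Phi(\theta)=\sum_{m\ge1}\frac{f_{m\theta}-f_{-m\theta}}{m},\qquad
\pi^2\Psi(\theta)=\sum_{m\ge1}\frac{f_{m\theta}+f_{-m\theta}}{m^2}.
\end{equation}
Let $\partial=\pi^{-1}d/dx$, so that $\partial u_k=-k(1+u_k^2)$.

The next lemma is a form of Dedekind reciprocity. Its first identity is a case of a formula of Fukuhara \cite[Proposition 1.3]{Fuk}, and its second belongs to the family studied by Shibukawa \cite{Shi}. We verify both in the form we need.

\begin{Lemma}\label{lem:rec}
Let $\theta=p/q$ and $\theta'=p'/q'$, where $q,q'\ge1$ and $pq'-p'q=\sigma=\pm1$. Then
\begin{align}
\Phi(\theta)-\Phi(\theta')&=(\theta-\theta')(1+u_1^2)-\sigma(1+u_qu_{q'}),\label{R1}\\
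\Psi(\theta)-\Psi(\theta')&=\frac{\sigma}{qq'}\,\partial\Phi(\theta')
+\frac{u_q(1+u_{q'}^2)}{q}-\frac{u_1(1+u_1^2)}{(qq')^2}.\label{R2}
\end{align}
\end{Lemma}

\begin{proof}
We compare principal parts at the possible poles $x_0$, writing $y=\pi(x-x_0)$. Note that
\[
u_{q'}(-a\theta)=-\sigma\cot\frac{\pi a}q,\qquad u_q(-a\theta')=\sigma\cot\frac{\pi a}{q'} .
\]
The principal parts of the two products are as follows.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
x_0&u_qu_{q'}&u_q(1+u_{q'}^2)\\ \hline
-a\theta,\ 0<a<q&-\dfrac{\sigma\cot(\pi a/q)}{qy}&\dfrac{\csc^2(\pi a/q)}{qy}\\
-a\theta',\ 0<a<q'&\dfrac{\sigma\cot(\pi a/q')}{q'y}&
\dfrac{\sigma\cot(\pi a/q')}{q'^2y^2}-\dfrac{q\csc^2(\pi a/q')}{q'^2y}\\
0&\dfrac1{qq'y^2}&\dfrac1{qq'^2y^3}+\Big(\dfrac1{3q}-\dfrac q{3q'^2}\Big)\dfrac1y
\end{array}
\]
Also $u_1(1+u_1^2)=y^{-3}+O(y)$ at $x_0=0$. Hence the two sides of each identity have the same principal parts. They are rational in $\lambda$ and finite at $\lambda=0,\infty$, so they differ by a constant. The constant is zero in \eqref{R1} because both sides vanish as $x\to i\infty$. It is zero in \eqref{R2} because both sides are odd in $x$.
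\end{proof}

We now apply these identities along the Euclidean algorithm, as in the continued fraction expansion of Hecke--Mahler series \cite{AD}.

\begin{Lemma}\label{lem:euclid}
Suppose that the first $N$ iterates exist and $M=M_N<\infty$. If $\theta=p/q$ is in lowest terms and $q\le N$, then
\[
\|\Phi(\theta)\|\le cM^2\log(2q),\qquad \|\Psi(\theta)\|\le cM^3 .
\]
\end{Lemma}

\begin{proof}
We may take $0\le\theta<1$. Let $\theta_j=p_j/q_j$, $0\le j\le s$, be its convergents, with $\theta_0=0/1$ and $\theta_s=\theta$. Since $1=q_0\le q_1$ and $q_{j+1}\ge q_j+q_{j-1}$, we have
\[
s\le c\log(2q),\qquad \sum_{\nu\le j}q_\nu\le3q_j,\qquad \sum_{j\ge1}\frac1{q_j}\le3 .
\]
Consecutive convergents satisfy the hypothesis of Lemma~\ref{lem:rec}, and $\Phi(0)=0$. Summing \eqref{R1} gives
\begin{equation}\label{cf}
\Phi(\theta_j)=\theta_j(1+u_1^2)-\sum_{\nu=1}^j\sigma_\nu\,(1+u_{q_\nu}u_{q_{\nu-1}}),\qquad\sigma_\nu=\pm1 .
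\end{equation}
This proves the first bound.

Next, differentiate \eqref{cf} and use $\|\partial u_k\|\le2kM^2$. We get
\[
\|\partial\Phi(\theta_j)\|\le4M^3+2M^3\sum_{\nu=1}^j(q_\nu+q_{\nu-1})\le16q_jM^3 .
\]
By \eqref{R2}, it follows that $\|\Psi(\theta_j)-\Psi(\theta_{j-1})\|\le20M^3/q_j$. Since $\Psi(0)=u_1/3$, summation yields $\|\Psi(\theta)\|\le61M^3$.
\end{proof}

\section{The Distance to Breakdown}

To recover $f_\theta$ from $\Phi$ and $\Psi$, we use the following facts on a nonprincipal Dirichlet character $\chi$ modulo $q\ge3$; see \cite[Chapter 11]{MV}:
\begin{equation}\label{Lbound}
\frac1{|L(1,\chi)|}\le
\begin{cases}
c\log q&\text{if $\chi$ is not real,}\\
c\sqrt q&\text{if $\chi$ is real.}
\end{cases}
\end{equation}
The constants are effective. The inversion by characters below is the one familiar from Chowla's theorem on the linear independence of cotangent values \cite{Chowla}.

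\begin{Lemma}\label{lem:rational}
Under the assumptions of Lemma~\ref{lem:euclid},
\[
\|f_\theta+f_{-\theta}\|\le cM^3,\qquad \|f_\theta-f_{-\theta}\|\le cqM^2 .
\]
\end{Lemma}

\begin{proof}
The second series in \eqref{series} converges absolutely, and M\"obius inversion gives
\[
f_\theta+f_{-\theta}=\pi^2\sum_{m\ge1}\frac{\mu(m)}{m^2}\Psi(m\theta).
\]
The denominator of each $m\theta$ divides $q$, so Lemma~\ref{lem:euclid} proves the first bound.

The second bound is trivial for $q\le2$. Let $q\ge3$, and let $a,b,h$ run over the units modulo $q$. Set
\[
\Phi_h=\frac1q\sum_a\cot\frac{\pi a}q\;f_{ah/q}=\sum_{d\mid q}\frac{\mu(d)}d\,\Phi\Big(\frac h{q/d}\Big).
\]
By Lemma~\ref{lem:euclid}, $\|\Phi_h\|\le cM^2\log^2q$. For an odd character $\chi$ modulo $q$, the partial fraction expansion of the cotangent gives
\[
\sum_a\chi(a)\cot\frac{\pi a}q=\frac{2q}\pi L(1,\chi).
\]
Substituting $b=ah$, we obtain
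\[
\sum_h\bar\chi(h)\Phi_h=\frac2\pi L(1,\chi)\sum_b\bar\chi(b)f_{b/q}.
\]
Let $\varphi$ be Euler's function. The orthogonality of characters now yields
\[
f_{p/q}-f_{-p/q}=\sum_h\alpha_h\Phi_h,\qquad
\alpha_h=\frac{\pi}{\varphi(q)}\sum_{\chi\ \mathrm{odd}}\frac{\chi(p)\bar\chi(h)}{L(1,\chi)} .
\]
The number of real characters modulo $q$ is at most twice the number of divisors of $q$, hence at most $cq^{1/4}$. By the Cauchy--Schwarz inequality, orthogonality and \eqref{Lbound},
\[
\sum_h|\alpha_h|\le\pi\Big(\sum_{\chi\ \mathrm{odd}}|L(1,\chi)|^{-2}\Big)^{1/2}
\le c\,(q\log^2q+q^{5/4})^{1/2}\le cq^{5/8}.
\]
Since $q^{5/8}\log^2q\le cq$, the second bound follows.
\end{proof}

This settles the denominators up to a constant multiple of $M$. For all other points we choose $k$ so that $e(k\theta)$ is close to $1$, in the spirit of \cite{Kato}, and then interpolate.

\begin{Lemma}\label{lem:strip}
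Suppose that the first $N$ iterates exist, $M=M_N<\infty$, and $N\ge N_0:=\lceil10M\rceil$. Then $F(\theta)$ exists and $\|F(\theta)\|\le cK_{N_0}$ for every complex $\theta$ with $|\operatorname{Im}\theta|\le N_0^{-2}$.
\end{Lemma}

\begin{proof}
By Dirichlet's approximation theorem, there are integers $p$ and $1\le k\le N_0$ such that $\delta=k\theta-p$ satisfies $|\delta|\le\sqrt2/N_0$. If $\delta=0$, then $\theta\in\mathcal F_{N_0}$ and we are done. Otherwise put $t=\tan\pi\delta$. Since $N_0\ge10$,
\[
0<|t|\le\tan\pi|\delta|\le3.4|\delta|\le\frac5{N_0}\le\frac1{2M}.
\]
Thus $[1+tu_k]$ is invertible, and its inverse has norm at most $2$. The function $1+tu_k$ vanishes at $x=-\theta$. Hence $e(-\theta)$ is not an eigenvalue, and $F(\theta)$ exists.

Comparing principal parts and limits as $x\to i\infty$, we find
\[
(1+tu_k)f_\theta=-t+\sum_{-k/2<j\le k/2}\frac tk\cot\frac{\pi(\delta+j)}k\;f_{(p-j)/k}.
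\]
Here $|(\delta+j)/k|\le2/3$, so the $j$th coefficient has modulus at most $c|t|/|\delta+j|$. These moduli sum to at most $c+c|t|\log(2k)\le c$. Since $K_{N_0}\ge1$, the lemma follows.
\end{proof}

When no eigenvalue lies on the unit circle, let $J=\operatorname{sign}(Z)$. Then $(I+J)/2$ is the spectral projector onto the stable deflating subspace. We can now state the main result.

\begin{Theorem}\label{thm:main}
Let $B-A$ be nonsingular and $2\le N\le\infty$. Suppose that the first $N$ iterates of the AB-algorithm exist and $M=M_N<\infty$.
\begin{itemize}
\item[\emph{(a)}] We have $M\le K_N\le cM^3$.
\item[\emph{(b)}] If $N\ge10M$, then no eigenvalue lies on the unit circle, all iterates exist, and
\[
K_\infty\le cM^3,\qquad \|C_k-J\|\le cK_\infty\,e^{-k/(20M^2)}\quad(k\ge1).
\]
\end{itemize}
\end{Theorem}

\begin{proof}
The lower bound is in Lemma~\ref{lem:basic}. Let $N_0=\lceil10M\rceil\le11M$. Lemma~\ref{lem:rational} gives $K_{\min(N,N_0)}\le cM^3$, which proves (a) when $N<N_0$. When $N\ge N_0$, Lemma~\ref{lem:strip} excludes unimodular eigenvalues and gives $K_\infty\le cK_{N_0}\le cM^3$. Only the convergence estimate remains.

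Let $W=(JZ-I)(JZ+I)^{-1}$. This is the matrix function equal to $\lambda$ inside the unit circle and to $1/\lambda$ outside, so $\rho(W)<1$. Expanding $(1+e(\theta)\lambda)/(1-e(\theta)\lambda)$ in the two regions, we get
\begin{equation}\label{fourier}
F(\theta)=J+\sum_{j\ge1}W^j\big((J+I)e(j\theta)+(J-I)e(-j\theta)\big),\qquad\theta\in\mathbb R.
\end{equation}
By Lemma~\ref{lem:strip}, $F$ is holomorphic and bounded by $cK_\infty$ in the strip $|\operatorname{Im}\theta|\le N_0^{-2}$. Since $2\pi/N_0^2\ge1/(20M^2)$, Cauchy's estimate gives
\begin{equation}\label{decay}
\|W^j(J\pm I)\|\le cK_\infty\,\kappa^j,\qquad \kappa=e^{-1/(20M^2)}.
\end{equation}
By \eqref{avg} and \eqref{fourier}, $C_k-J=2\sum_{m\ge1}W^{mk}J$. If $\kappa^k\le1/2$, the estimate follows from \eqref{decay}. Otherwise it follows from $\|C_k-J\|\le2K_\infty$, since $C_k$ and $J$ are both averages of $F$.
\end{proof}

The theorem translates into a statement about distances. We use the normalization $AA^*+BB^*=I$. It can always be reached by a left multiplication, which leaves $M_N$ and $K_N$ unchanged.

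\begin{Corollary}\label{cor:dist}
Under the assumptions of Theorem~\ref{thm:main}, use the spectral norm and let $AA^*+BB^*=I$. Let $d_N$ be the distance from the $n\times2n$ matrix $[A,B]$ to the set of $[\widetilde A,\widetilde B]$ such that $\widetilde B-\omega\widetilde A$ is singular for some root of unity $\omega$ of order at most $N$, including $\omega=1$. Then
\[
d_N=(1+K_N^2)^{-1/2}\qquad\text{and}\qquad \frac1{cM_N^3}\le d_N\le\frac1{M_N}.
\]
\end{Corollary}

\begin{proof}
Let $\omega=e(\theta)$, $G=(B-\omega A)^{-1}$ and $F=F(\theta)$. Then $2GB=F+I$ and $2\omega GA=F-I$, so $2GG^*=FF^*+I$. The smallest perturbation of $[A,B]$ that makes $B-\omega A$ singular has norm $1/(\sqrt2\|G\|)=(1+\|F\|^2)^{-1/2}$. Now minimize over $\theta\in\mathcal F_N$ and apply Theorem~\ref{thm:main}.
\end{proof}

We next show that the cube is necessary.

\begin{Theorem}\label{thm:sharp3}
For every finite $N\ge5$ there are a constant $\eta>0$ and nilpotent matrices $A^{(t)}$, $t\ge1$, of a fixed size with the following property. For the pencils $A^{(t)}-\lambda I$, in the spectral norm, $K_N\ge\eta M_N^3$ and $M_N\to\infty$ as $t\to\infty$.
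\end{Theorem}

\begin{proof}
Let $V_j$ be the span of the products of at most $j$ of the functions $u_1,\dots,u_N$, with $V_0=\mathbb C$. We claim that $f_{1/5}\notin V_2$. The odd part in $x$ of an element of $V_2$ is a linear combination of the $u_k$, so it has equal residues at $x=1/5$ and $x=2/5$. The odd part of $f_{1/5}$ is $(f_{1/5}+f_{-1/5})/2$, which has a simple pole at $1/5$ and none at $2/5$. This proves the claim.

The space $V_2+\mathbb Cf_{1/5}$ has finite dimension. Hence, for $n$ large, Taylor expansion at $\lambda=0$ embeds it in $X=\mathbb C[\lambda]/(\lambda^n)$. Let $X_j$ be the image of $V_j$ for $j\le2$, and let $X_3=X$. Choose a basis of $X$ adapted to $X_0\subset X_1\subset X_2\subset X_3$, and say that a basis vector has level $j$ if $X_j$ is the first of these spaces containing it. Let $T$ be the matrix of multiplication by $\lambda$, and let $D_t$ multiply the basis vectors of level $j$ by $t^j$.

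Put $A^{(t)}=D_tTD_t^{-1}$. Then $[g]=D_tg(T)D_t^{-1}$, so the block of $g(T)$ from level $j$ to level $l$ is multiplied by $t^{l-j}$. For $k\le N$, multiplication by $u_k$ raises the level by at most one. Therefore $M_N=O(t)$. Multiplication by $f_{1/5}$ sends $1\in X_0$ outside $X_2$, so $K_N$ is at least a positive multiple of $t^3$. Finally, $M_N\to\infty$ by Theorem~\ref{thm:main}(a).
\end{proof}

\begin{Remark}
Some information on $L$-functions is unavoidable in Theorem~\ref{thm:main}. Suppose that $L(1,\chi)=0$ for a primitive odd character $\chi$ modulo $N$, and consider the functional
\[
g\mapsto\sum_a\chi(a)\operatorname{Res}_{x=a/N}g .
\]
It vanishes on odd functions, on $1$, on $u_N^2$, and on $u_ju_k$ for $j,k<N$. It vanishes on $u_ju_N$ by primitivity if $1<\gcd(j,N)<N$, and by our supposition if $\gcd(j,N)=1$. Thus it vanishes on $V_3$, but not on $f_{1/N}$. The construction above, with one more level, would then give $M_N=O(t)$ and $K_N$ of order $t^4$. So \eqref{main} implies Dirichlet's theorem that $L(1,\chi)\ne0$ for these characters.
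\end{Remark}

\begin{Remark}\label{rem:acc}
Two scalar examples, with $B=1$, show the role of the hypotheses.

First, let $A=e(\xi)$ with $\xi=(1+\sqrt5)/2$. Since $|k\xi-p|\ge1/(3k)$ for all integers $p$, we have $M_N\le N$ for every $N$, although $K_\infty=\infty$. The factor $10$ in Theorem~\ref{thm:main}(b) therefore cannot be replaced by $1$.

Second, the outer steps of the accelerated method of order $r$ in \cite[Algorithm 3.1]{LC} produce only the matrices $C_{r^j}$. Let $A=\tau e(1/(r+1))$ with $0<\tau<1$. Every $A^{r^j}$ has argument $\pm2\pi/(r+1)$, so the $C_{r^j}$ are bounded in terms of $r$ alone. Yet $K_\infty\to\infty$ as $\tau\to1$. The accelerated iterates thus give no bound on $K_\infty$.
\end{Remark}

\section{Quadratic Estimates and the Matrix Square Root}

When all iterates are bounded, one factor $M$ in Theorem~\ref{thm:main} can be replaced by $\|J\|$ at the cost of logarithms. The proof uses M\"obius inversion of the sawtooth series, as in Davenport \cite{Dav}.

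\begin{Theorem}\label{thm:quad}
Let $B-A$ be nonsingular, and suppose that all iterates exist and $M=M_\infty<\infty$. With $J$ and $W$ as in Section~3,
\[
\sup_{j\ge1}\|W^j\|\le cM^2\log(2M),\qquad K_\infty\le c\,\|J\|\,M^2\log^3(2M).
\]
\end{Theorem}

\begin{proof}
Let $(\!(y)\!)=-\sum_{m\ge1}\sin(2\pi my)/(\pi m)$ be the sawtooth function, and put
\[
H(\theta)=\sum_{j\ge1}(\!(j\theta)\!)\,W^j .
\]
By \eqref{fourier}, $[f_\theta-f_{-\theta}]=4\sum_jW^j\sin2\pi j\theta$. The partial sums of the sawtooth series are uniformly bounded, so \eqref{series} gives $[\Phi(\theta)]=-4H(\theta)$ for rational $\theta$.

We estimate this matrix by \eqref{cf}. For $q'\le q$,
\[
[1+u_qu_{q'}]=I-C_qC_{q'}=J(J-C_{q'})+(J-C_q)C_{q'} .
\]
By Theorem~\ref{thm:main}(b), $\|J\|\le M$ and the norm of this matrix is at most $cM^4e^{-q'/(20M^2)}$. Let $j_0=\lceil(10M)^3\rceil$, so that
\begin{equation}\label{tail}
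\sum_{j>j_0}M^4e^{-j/(20M^2)}\le c .
\end{equation}
The terms of \eqref{cf} with $q_{\nu-1}>j_0$ therefore contribute at most $c$. There are at most $c\log(2M)$ other terms, each of norm at most $2M^2$. Hence
\[
\|H(\theta)\|\le\Gamma:=cM^2\log(2M)
\]
for rational $\theta$. The same bound holds for irrational $\theta$, where $H$ is continuous.

Now consider the Fourier coefficients
\begin{equation}\label{Y}
Y_h=-2\pi\int_0^1H(\tau)\sin(2\pi h\tau)\,d\tau=\sum_{m\mid h}\frac{W^{h/m}}m .
\end{equation}
Taking $h=1$ gives $\|W\|\le4\Gamma$. By Lemma~\ref{lem:basic}, the AB-algorithm started from $A_j-\lambda B_j$ has normalized iterates $C_{jk}$, $k\ge1$, and $W^j$ takes the place of $W$. Its growth factor is at most $M$, so $\|W^j\|\le4\Gamma$.

For the second estimate, invert \eqref{Y} to get $W^j=\sum_{m\mid j}\mu(m)m^{-1}Y_{j/m}$. Then
\[
\sum_{j\le j_0}W^je(j\theta)=\sum_{m\le j_0}\frac{\mu(m)}m\sum_{h\le j_0/m}Y_h\,e(hm\theta).
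\]
By \eqref{Y}, each inner sum is the integral of $H(\tau)$ against the kernel
\[
-2\pi\sum_{h\le j_0/m}e(hm\theta)\sin2\pi h\tau .
\]
This is a combination of two shifted Dirichlet kernels, and its $L^1$ norm is at most $c\log j_0$. The whole sum thus has norm at most $c\Gamma\log^2j_0$. By \eqref{decay} and \eqref{tail}, the terms with $j>j_0$ contribute at most $c$. Substituting in \eqref{fourier} and using $\|J\|\ge1$ completes the proof.
\end{proof}

Let $S$ have no eigenvalue on the closed negative real axis, and let $\gamma>0$. For the principal square root, the AB-algorithm reduces to
\begin{equation}\label{sqrt}
Q_1=\gamma I,\qquad Q_{k+1}=(\gamma Q_k+S)(\gamma I+Q_k)^{-1}.
\end{equation}
Put $T=(\gamma I-\sqrt S)(\gamma I+\sqrt S)^{-1}$. Then $\rho(T)<1$, and \cite[Lemma 4.1]{LC} states that
\[
S^{-1/2}Q_k=(I+T^k)(I-T^k)^{-1}.
\]
These are the matrices $C_k$ of the pencil $T-\lambda I$, for which $J=I$ and $W=T$. Every $T$ with $\rho(T)<1$ arises in this way, from $\sqrt S=\gamma(I-T)(I+T)^{-1}$.

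\begin{Corollary}\label{cor:sqrt}
For the iteration \eqref{sqrt}, let $M=\sup_k\|S^{-1/2}Q_k\|$. Then
\begin{itemize}
\item[\emph{(a)}] $\|T^j\|\le cM^2\log(2M)$ for all $j\ge1$;
\item[\emph{(b)}] $\|(I-zT)^{-1}\|\le cM^2\log^3(2M)$ for $|z|=1$;
\item[\emph{(c)}] $\|S^{-1/2}Q_k-I\|\le cM^2\log^3(2M)\,e^{-k/(20M^2)}$ for all $k\ge1$;
\item[\emph{(d)}] $-\log\rho(T)\ge\dfrac{\sqrt3}{\pi}\arctan^2\dfrac1M$.
\end{itemize}
\end{Corollary}

\begin{proof}
Since $C_k\to I$, we have $1\le M=M_\infty<\infty$. Also $F(\theta)=2(I-e(\theta)T)^{-1}-I$. Parts (a)--(c) now follow from Theorems~\ref{thm:quad} and \ref{thm:main}(b).

For (d), let $e(x)$ be a nonzero eigenvalue of $T$. The lattice $\mathbb Z+x\mathbb Z$ has covolume $\operatorname{Im}x>0$. By Lagrange's bound for planar lattices, it contains $y=kx-p\ne0$ with $k\ge0$ and $|y|^2\le(2/\sqrt3)\operatorname{Im}x$. If $|y|<1/2$, then $k\ge1$ and $i\cot\pi y$ is an eigenvalue of $C_k$, so
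\[
1/M\le|\tan\pi y|\le\tan\pi|y| .
\]
In every case, therefore, $\pi|y|\ge\arctan(1/M)$. Since $-\log|e(x)|=2\pi\operatorname{Im}x\ge\sqrt3\pi|y|^2$, part (d) follows.
\end{proof}

Our last result shows that the exponent $2$ in (a) and (b), and the constant in (d), cannot be improved.

\begin{Theorem}\label{thm:sharp2}
Let $M$ be as in Corollary~\ref{cor:sqrt}.
\begin{enumerate}
\item There are scalars $T$ with $|T|<1$ and $M\to\infty$ such that
\[
-\log|T|\sim\frac{\sqrt3}{\pi M^2},\qquad \max_{|z|=1}|1-zT|^{-1}\sim\frac{\pi M^2}{\sqrt3}.
\]
\item For every $\epsilon\in(0,1)$ there are nilpotent matrices $T$, and induced norms depending on $T$, such that $M\to\infty$ and $\|T\|\ge M^{2-\epsilon}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For the first part, let $\beta=j+e(1/6)$, where $j\to\infty$ through the integers. Put $x=-1/\beta$ and $T=e(x)$. The lattice $\mathbb Z+x\mathbb Z=\beta^{-1}\mathbb Z[e(1/6)]$ has shortest length $1/|\beta|$, attained at $x$. Since $\cot\pi y-1/(\pi y)$ is bounded on $|\operatorname{Re}y|\le1/2$, we get $M=|\beta|/\pi+O(1)$. On the other hand, $-\log|T|=2\pi\operatorname{Im}x=\sqrt3\pi/|\beta|^2$. Both asymptotic formulas follow.

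For the second part, fix an integer $d_0>1/\epsilon$ and let $P$ be a large integer. Implied constants may depend on $d_0$. We first choose weights $w_p$ on the primes $p\le P$ such that
\begin{equation}\label{weights}
\sum_pw_p=1,\qquad\sum_pw_pp^j=0\ \ (1\le j\le d_0),\qquad w_p=O\Big(\frac{\log P}P\Big).
\end{equation}
To do so, divide $[0,P]$ into $2d_0+2$ equal intervals and keep every second one. By the prime number theorem, we can form at least a constant multiple of $P/\log P$ disjoint $(d_0+1)$-tuples of primes, with one entry in each kept interval. For each tuple, the Lagrange weights for extrapolation to $0$ are $O(1)$. Averaging them over the tuples gives \eqref{weights}, and also $\sum_p|w_p|=O(1)$.

Let $X=\mathbb C[\lambda]/(\lambda^{P+1})$, let $T$ be multiplication by $\lambda$, and let $v_k=\lambda^k/(1-\lambda^k)\in X$. Then $C_k$ is multiplication by $1+2v_k$. Define a functional on $X$ by
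\[
\ell\Big(\sum_jg_j\lambda^j\Big)=g_1-\sum_pw_pg_p .
\]
It satisfies $\ell(\lambda)=1$, $\ell(1)=\ell(v_1)=0$, and $\ell(v_k)=O(P^{-1}\log P)$ for $k\ge2$.

Next let $g=v_{k_1}\cdots v_{k_d}$ with $d\ge2$. Then $g_1=0$, and $g_p$ counts the solutions of $a_1k_1+\dots+a_dk_d=p$ in positive integers. Hence $\ell(g)=O(P^{d-1})$, uniformly in $d$ and in the $k_\nu$. We claim that
\begin{equation}\label{gain}
\ell(g)=O(P^{d-2})\qquad\text{for }2\le d\le d_0+1,
\end{equation}
again uniformly in the $k_\nu$.

If the $k_\nu$ have a common factor, then $g_p=0$ for every prime $p$, and \eqref{gain} is clear. Otherwise $g_p$ counts the points of a translate of the lattice
\[
\Lambda=\Big\{a\in\mathbb Z^d:\ \sum_\nu a_\nu k_\nu=0\Big\}
\]
in a $(d-1)$-dimensional simplex of diameter at most $2P$. Take a reduced basis of $\Lambda$. Its vectors have length at least $1$, and the product of their lengths is $O(\det\Lambda)$. By Cramer's rule and Hadamard's inequality, the coordinate map of this basis has norm $O(1)$. In these coordinates the simplex has diameter $O(P)$, so the count differs from its volume by $O(P^{d-2})$. Since $\det\Lambda=(\sum k_\nu^2)^{1/2}$, this reads
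\[
g_p=\frac{p^{d-1}}{(d-1)!\,k_1\cdots k_d}+O(P^{d-2}).
\]
The weights \eqref{weights} annihilate the main term, which proves \eqref{gain}.

Put $R=P^{1+1/d_0}$. Since $P^{d-1}\le R^{d-2}$ for $d\ge d_0+2$, we have $\ell(g)=O(R^{d-2})$ for every $d\ge2$. Give $X$ the norm whose unit ball is the absolutely convex hull of the elements $R^{-d}v_{k_1}\cdots v_{k_d}$, $d\ge0$. Only finitely many of them are nonzero, and they span $X$, so this is a norm.

Multiplication by $v_k$ has norm at most $R$, and hence $M\le1+2R$. The estimates above show that $\ell$ has norm $O((PR)^{-1}\log P)$. Since $\ell(\lambda)=1$ and $\|1\|\le1$, the norm $\|T\|\ge\|\lambda\|$ is at least a constant multiple of
\[
\frac{PR}{\log P}=\frac{R^{2-1/(d_0+1)}}{\log P}.
\]
This exceeds $M^{2-\epsilon}$ for large $P$. Finally, $M\to\infty$ by Corollary~\ref{cor:sqrt}(a).
\end{proof}

\section{Concluding remarks}

For a pencil with $B-A$ nonsingular, the growth of the AB-algorithm and its distance to breakdown determine each other up to a cube, in every dimension and every induced norm. Boundedness of the iterates thus carries quantitative information: a bound $M$ on the first $\lceil10M\rceil$ of them controls the resolvent on the unit circle and the rate of convergence. The accelerated variants lose this information.

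Several points are not settled here. The examples of Theorem~\ref{thm:sharp3} have $N$ fixed, so they do not show that the cube is needed in Theorem~\ref{thm:main}(b). For $N=\infty$ the best exponent is $2$ when $\|J\|$ is bounded, but in general we know only that it lies between $2$ and $3$. We do not know how many of the logarithms in Theorem~\ref{thm:quad} are necessary, or whether the second part of Theorem~\ref{thm:sharp2} holds for the spectral norm. Using Theorem~\ref{thm:main} as a test in floating point arithmetic would also require a rounding error analysis of \eqref{AB}.

\end{document}
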